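# Learning Energy-Based Models with Self Scores: Finite-Sample Guarantees for Spatiotemporal Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model can be trained by comparing points that differ in both position and noise level. Yu et al. proved that this method, Spatiotemporal Noise-Contrastive Estimation (stNCE), is consistent for a fixed perturbation kernel with full support. Their theory has no finite-sample bound, and it excludes their preferred kernel, which is rebuilt from the model's own score during training. We prove finite-sample guarantees for this self-score kernel, with clipped scores and a multiscale time proposal. No condition is placed on the modes of the data or on their overlap with the reference distribution.

Let $D$ be the dimension, $\Lambda$ the logarithmic range of noise variances, $\mathcal F$ a finite model class and $N$ the sample size. The squared error of the learned log density is always $O(D^2\Lambda^2\log|\mathcal F|/N)$. If the models are no rougher than the true log density is guaranteed to be, then from the second round of training onward $D^2$ improves to $D\log^3D$. We also prove two lower bounds. Every fixed kernel incurs the factor $D^2\Lambda^2$ in the worst case, and the forward-reverse kernel incurs $D\Lambda^2$ even with oracle scores. In the worst case, self scores therefore beat every fixed kernel by nearly a factor $D$ and match oracle scores up to logarithms.

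## 1 Introduction

Many uses of a generative model require the value of its density. Energy-based models provide this value in one network evaluation, but their normalizing constants make likelihood training difficult. Contrastive methods replace the likelihood by a classification loss [2, 3, 4], and their accuracy depends on which points are compared. Comparisons with a distant reference distribution can be exponentially inefficient [6]. So can local comparisons in space when the data have separated modes [5].

Yu et al. [1] introduced stNCE to avoid both problems. It compares points at different positions and different times of a stochastic interpolant [7]. Their main theorem gives consistency for a fixed kernel with full support, and it leaves two questions open. The first is whether stNCE is quantitatively insensitive to multimodality and support mismatch, which [1] supports with a heuristic and experiments. The second is whether a guarantee holds for stNCE-s, the variant whose kernel uses the current model's score. That variant is explicitly outside the theory of [1].

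**Contributions.** We answer both questions for a specific choice of time proposal. Theorem 1 bounds the log-density error by the excess stNCE loss, with a polynomial constant that is uniform over data distributions and score estimates. Theorem 2 gives finite-sample rates for stNCE-s, from any initialization and with the same data reused in every round. Theorem 3 gives lower bounds. It determines the worst-case rate of the best fixed kernel up to a universal constant, and shows that self scores improve on that rate.

## 2 Background

Throughout, $c$ and $C$ denote positive universal constants, $a\wedge b=\min(a,b)$, and $\mathrm{sig}$ is the sigmoid function.

**Stochastic interpolants.** Let $x_t=(1-t)x_0+tx_1$, where $x_0\sim\mathcal N(0,\mathrm{Id})$ and $x_1\in\mathbb R^D$ is a data point. We assume
$$x_1=X+\tau\xi,\qquad |X|\le R,\qquad \tau\ge0,$$
with $\xi$ an independent standard Gaussian. The law of $X$ is otherwise arbitrary. Appendix A.6 treats unbounded $X$.

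For $t>0$ we use the coordinates $y=x/t$, $\sigma=(1-t)/t$ and $v=\tau^2+\sigma^2$. Fix $v_{\min}>0$ with $v_{\min}\ge\tau^2$, and an integer $\Lambda\ge1$ such that
$$v_{\max}:=e^\Lambda v_{\min}\ge DR^2 .$$
We index times by $\lambda\in[0,\Lambda]$ through $v_\lambda=e^{-\lambda}v_{\max}$. When $\tau>0$, as for Gaussian mixtures, we may take $v_{\min}=\tau^2$, so that $\lambda=\Lambda$ is the clean data. When $\tau=0$ the data need not have a density, and $\lambda=\Lambda$ is a lightly noised version of it.

Let $W$ be a Brownian motion independent of $X$. Then $Y_\lambda=X+W_{v_\lambda}$ has the law of $y$ at time $\lambda$. We write $p_\lambda$ for its density and $S_\lambda=\nabla\log p_\lambda(Y_\lambda)$.

**Models.** A model is a function $f(x,t)$ that estimates $f^*(x,t)=\log p_d(x\mid t)$, the log density of $x_t$. It includes a learned log normalizer, so it need not be exactly normalized. We assume that it is locally Lipschitz in $x$ and, as in [1], equal to the Gaussian log density at $t=0$. We write $f_\lambda(y)=f(ty,t)+D\log t$ for the model in the new coordinates, and $u=f-f^*$ for its error.

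**The stNCE loss.** Draw $t$ from a time prior, draw $z=(x,t)$ from the interpolant, and perturb it to $z'$ with a kernel. Let $A$ be the law of $(z,z')$ and $B$ the law of $(z',z)$. The optimal logit $F^*$ is defined by $\mathrm{sig}(F^*)=dA/d(A+B)$. The logit of a model is
$$F_f=F^*+u(z)-u(z'),$$
an expression in which the unknown $f^*$ cancels. Up to a factor of two, the loss of [1] is
$$\mathcal L(f)=-\mathbb E_A\log\mathrm{sig}(F_f).$$
Its empirical version $\hat{\mathcal L}$ averages over $N$ independent pairs, one per data point.

**The forward-reverse kernel.** For times $a<b$, put $\delta=v_a-v_b$. Given a score estimate $s=(s_\lambda)$, the kernel of [1] reads, in our coordinates,
$$\begin{aligned}
&\text{noising, } b\to a: && y'\sim\mathcal N(y,\ \delta\,\mathrm{Id}),\\
&\text{denoising, } a\to b: && y'\sim\mathcal N\big(y+2\sigma_a(\sigma_a-\sigma_b)s_a(y),\ \delta\,\mathrm{Id}\big).
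\end{aligned}\tag{1}$$
In stNCE-s, $s$ is the gradient of the current model, held fixed while the loss is optimized.

## 3 Limitations of current guarantees

**Fixed kernels and asymptotic statements.** Besides consistency, Yu et al. [1] give an asymptotic variance formula for a fixed kernel. They do not bound it in terms of the dimension or the data. OuYang et al. [10] prove consistency and asymptotic normality for classification across noise levels combined with score matching. Nie et al. [11] bound a Kullback–Leibler error by the population errors of the space and time scores, under regularity conditions. Their bound concerns a derivative-matching loss and does not involve the sample size.

**Structured models.** Finite-sample rates are known in exponential families, for conditional NCE with a fixed kernel [8] and for contrastive divergence [9]. Multi-level score matching has asymptotic guarantees when the models at all levels are exact noisings of one density [12, 13]. A time-dependent energy network has no such structure, and we assume none.

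**From telescoping to a bound.** Following [4], the heuristic of [1] writes a log density as a sum of differences along a path through regions of high density. High density alone is not enough. A difference is learned only where the noising and denoising pairs overlap, and the overlap depends on the step size, the data and the current score.

We therefore choose the steps separately for each trajectory, halving an interval whenever overlap fails. Path-dependent steps also appear in recent diffusion samplers [17, 18], with a related trade-off between dimension and score accuracy. Here they are used only in the analysis. We also draw on the path method for Poincaré inequalities [14], on dimension-linear discretization bounds for diffusion models [15, 16], and on the standard exponential-moment argument for likelihood estimators [19].

## 4 Learning the energy with self scores

**A multiscale time proposal.** Let $\mathcal D_j$ be the partition of $[0,\Lambda]$ into intervals of length $2^{-j}$, for $j\ge0$. Set
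$$J=\big\lceil\log_2\big(256D\log(eD)\big)\big\rceil,\qquad
\pi_j\propto\frac{\mathbf 1\{j\le J\}}{J}+\min\Big(\frac{2^j}{D},\frac{D}{2^j}\Big)^{1/2},\qquad\sum_j\pi_j=1 .$$
We call a pair of times an *edge*. A training pair is formed by drawing an edge and then traversing it in a uniformly random direction.

- An interval $I\in\mathcal D_j$ is drawn with probability $w_I=\pi_j2^{-j}/(2\Lambda)$. It uses the kernel (1).
- The *anchor* edge $\star$, which joins $t=0$ to $\lambda=0$, is drawn with probability $w_\star=1/2$. Its noising move draws $x'\sim\mathcal N(0,\mathrm{Id})$. Its denoising move draws $y'$ from $q_\star=\mathcal N(0,(1+1/D)v_{\max}\mathrm{Id})$.

We denote the resulting losses by $\mathcal L_s$ and $\hat{\mathcal L}_s$. The same data, edges and Gaussian draws are used for all $s$.

**Clipped scores.** A score is *admissible* if $|s_\lambda(y)|\le\sqrt{D/v_\lambda}$ everywhere. The self score $s[g]$ of a model $g$ is the projection of $\nabla g_\lambda$ onto this ball. We measure the error of a score by
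$$\epsilon(s)^2=\operatorname*{avg}_{[a,b]\in\mathcal D_J}\epsilon_a^2,\qquad \epsilon_a^2=v_a\,\mathbb E|s_a(Y_a)-S_a|^2 .$$

**Statistical guarantees.** We measure the error of a model by
$$\operatorname{err}(f)=\max_{\lambda\in2^{-J}\mathbb Z\cap[0,\Lambda]}\ \mathbb E\big[1\wedge|f_\lambda(Y_\lambda)-\log p_\lambda(Y_\lambda)|\big].$$
This quantity detects wrong mode weights and wrong normalizers. If $e^{f_\lambda}$ is normalized, it also bounds the total variation distance to $p_\lambda$, which equals $\mathbb E(1-e^{u_\lambda(Y_\lambda)})_+$.

**Theorem 1 (Consistency, uniformly over scores).** *For every data distribution as in Section 2, every model $f$ and every admissible score $s$,*
$$\operatorname{err}(f)^2\le C\Lambda^2\min\Big\{D^2,\ D\log^3(eD)\big(1+\epsilon(s)^2\big)\Big\}\,\big(\mathcal L_s(f)-\mathcal L_s(f^*)\big).$$

The proof is in Appendix A.3. In particular, any sequence of models whose excess losses vanish is consistent, however the scores change along the sequence. The separation of the modes and their distance from the origin enter only through the logarithmic quantity $\Lambda$.

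The smaller constant needs an accurate score. To infer that from finite differences of a model, we must exclude rapid oscillations. With $h=2^{-J}$, define the *roughness*
$$\mathcal R(g)=\frac1{h^2}\operatorname*{avg}_{[a,b]\in\mathcal D_J}(v_a-v_b)\,\mathbb E\big|\nabla g_a(Y_a)-\mathbb E[\nabla g_a(Y_a)\mid Y_b]\big|^2 ,$$
taken to be infinite if a gradient is not square integrable. Its natural size is $D$. By the Gaussian Poincaré inequality, $\mathcal R(g)\le L^2D$ whenever each $\nabla g_\lambda$ is $(L/v_\lambda)$-Lipschitz. We also show in Appendix A.4 that $\mathcal R(f^*)\le4D$ for every data distribution.

We model stNCE-s as alternating between fitting the model and refreshing the score. A *run with tolerance $\eta\ge0$* starts from $s^0=0$, or from $s^0=s[g]$ for any $g\in\mathcal F$. For $r\ge1$ it picks $f^r\in\mathcal F$ with
$$\hat{\mathcal L}_{s^{r-1}}(f^r)\le\hat{\mathcal L}_{s^{r-1}}(f^*)+\eta,\qquad\text{and sets } s^r=s[f^r].$$
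If $f^*\in\mathcal F$, exact minimization gives $\eta=0$. In general, $\eta$ accounts for optimization and approximation error. A model that minimizes the loss built from its own score gives a constant run, so such fixed points are covered.

**Theorem 2 (Sample efficiency of stNCE-s).** *Let $\mathcal F$ be a finite class of models and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every run with tolerance $\eta$ satisfies, for $\zeta=\eta+\log(2|\mathcal F|/\alpha)/N$,*
$$\operatorname{err}(f^r)^2\le C\,D^2\Lambda^2\,\zeta\qquad\text{for all } r\ge1,\tag{2}$$
$$\operatorname{err}(f^r)^2\le C\,\big(D+\mathcal R(f^{r-1})\big)\Lambda^2\log^3(eD)\,\zeta\qquad\text{for all } r\ge2.\tag{3}$$

The proof is in Appendix A.4. No score matching loss is used. The first round may learn a poor density, but its score is already accurate enough for the second round.

## 5 Limits of perturbation kernels

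Taking $s^0=0$ in (2) shows that one fixed kernel achieves the factor $D^2\Lambda^2$. We now show that no fixed kernel does better, even one designed for the family of distributions at hand. This includes all temporal, spatial, mixture and white noise kernels of [1].

**Theorem 3 (Lower bounds and separation).** *Let $D$ exceed a universal constant, and let the integers $\Lambda,m$ satisfy $D\Lambda\le m\le e^{\Lambda/48}$. There is a finite family $\mathcal P$ of mixtures of $m$ Gaussians that satisfies the assumptions of Section 2 with $v_{\min}=\tau^2$. For $k\in\{1,2\}$ there are classes $\mathcal F_N^{k}$, with $\log|\mathcal F_N^k|\le2m$ and containing $f^*$ for every member of $\mathcal P$, such that the following holds. Consider the statement*
$$\liminf_{N\to\infty}\ \mathbb P\Big(\text{some minimizer }\hat f\text{ of }\hat{\mathcal L}\text{ over }\mathcal F_N^k\text{ has }\operatorname{err}(\hat f)^2\ge c\,D^k\Lambda^2\frac mN\Big)\ge1-e^{-cm}.\tag{4}$$

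*(a) For every fixed time prior and fixed perturbation kernel, (4) holds with $k=2$ for some data distribution in $\mathcal P$.*

*(b) For every data distribution in $\mathcal P$, (4) holds with $k=1$ for the forward-reverse kernel. This is true for any fixed scores, including the true ones, and any distribution over pairs of times in $[0,\Lambda]$ and the anchor.*

*(c) For every data distribution in $\mathcal P$ and all large $N$, with probability at least $1-e^{-m}$, every run of stNCE-s on $\mathcal F_N^2$ with $\eta=0$ has $\operatorname{err}(f^r)^2\le CD\Lambda^2\log^3(eD)\,m/N$ for all $r\ge2$.*

The proof is in Appendix A.5. The errors in (4) occur at the clean data, in the weights of the modes. Part (a) uses a geometric fact known from randomized direct search [20]. A step taken without knowing the direction of a target reduces the logarithm of the distance to it by only $O(1/D)$. An error that varies slowly with this logarithm is therefore almost invisible to a fixed kernel. A learned score supplies the missing direction.

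## 6 Discussion

With a multiscale time proposal, the statistical cost of stNCE is polynomial in the dimension, whatever the arrangement of the modes. Updating the kernel from the model preserves consistency. For models of natural roughness it also removes nearly a factor $D$ from the worst-case cost of the best fixed kernel.

**Limitations and future directions.** Our upper bounds use clipping and a time proposal that differ from the implementation in [1], and we have not tested them experimentally. They assume that each round reaches a small loss, and do not show that gradient descent does so. A factor $\log^3D$ separates (3) from Theorem 3(b). The lower bounds are asymptotic in $N$. They concern the stNCE minimizer with learned normalizers and one pair per data point, and do not apply to all estimators.

# Appendix

Sections A.1 and A.2 contain two preparatory lemmas. Sections A.3 to A.5 prove the theorems in order, and Section A.6 gives two extensions.

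## A Theoretical results

### A.1 A lemma on the logistic loss

For an edge $I=[a,b]$, let $P_I$ be the law of $(Y_a,Y_b)$, which is the law produced by the noising move. Let $M_I$ be the law of $(Y_a,y')$ under the denoising move. For the anchor, let $P_\star=\mathcal N(0,\mathrm{Id})\otimes p_0$ and $M_\star=\mathcal N(0,\mathrm{Id})\otimes q_\star$. Here and below, a subscript $0$ on $p$, $u$ or $Y$ means $\lambda=0$. Put
$$F_I=\log\frac{dP_I}{dM_I},\qquad \Delta_I=u_b(y_b)-u_a(y_a),\qquad\Delta_\star=u_0(y_0).$$
Both directions of an edge are equally likely. So the logit of $f$ is $F_I+\Delta_I$ on a noising pair, and its negative on a denoising pair.

Unless stated otherwise, $F_I$ and $\Delta_I$ are evaluated along the process $(Y_\lambda)$. Call $I$ *good* if $F_I\le2$ and *bad* otherwise, and define
$$\mathcal E_s(f)=\sum_Iw_I\,\mathbb E\big[\mathbf 1\{I\text{ good}\}(1\wedge\Delta_I^2)\big],$$
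where the sum includes the anchor.

**Lemma 4 (The loss controls good edges).** *Fix $f$ and $s$. Then $\mathcal E_s(f)\le C(\mathcal L_s(f)-\mathcal L_s(f^*))$. Also, with probability at least $1-\alpha$,*
$$\mathcal E_s(f)\le C\Big(\hat{\mathcal L}_s(f)-\hat{\mathcal L}_s(f^*)+\frac{2\log(1/\alpha)}N\Big).$$

*Proof.* Let $H=1-\mathbb E_A\sqrt{\mathrm{sig}(F_f)/\mathrm{sig}(F^*)}$. Since $-\log x\ge2(1-\sqrt x)$, we have $\mathcal L_s(f)-\mathcal L_s(f^*)\ge2H$. By independence,
$$\mathbb E\exp\Big(-\tfrac N2\big(\hat{\mathcal L}_s(f)-\hat{\mathcal L}_s(f^*)\big)\Big)=(1-H)^N\le e^{-NH}.$$
Markov's inequality gives $2H\le\hat{\mathcal L}_s(f)-\hat{\mathcal L}_s(f^*)+2\log(1/\alpha)/N$ with probability at least $1-\alpha$. It remains to show $\mathcal E_s(f)\le CH$.

We have $P_I=\mathrm{sig}(F_I)(P_I+M_I)$ and $M_I=\mathrm{sig}(-F_I)(P_I+M_I)$. Therefore
$$\begin{aligned}
H&=\sum_I\frac{w_I}4\int\sum_\pm\Big(\sqrt{\mathrm{sig}(\pm(F_I+\Delta_I))}-\sqrt{\mathrm{sig}(\pm F_I)}\Big)^2d(P_I+M_I)\\
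&\ge\sum_I\frac{w_I}4\int\Big(\sqrt{\mathrm{sig}(F_I+\Delta_I)/\mathrm{sig}(F_I)}-1\Big)^2dP_I .
\end{aligned}$$
The function $\log\mathrm{sig}$ is increasing, with derivative at least $\mathrm{sig}(-3)$ on $(-\infty,3]$. On a good edge, the logarithm of the last ratio thus has absolute value at least $\mathrm{sig}(-3)(1\wedge|\Delta_I|)$. The claim follows from $|e^x-1|\ge(1\wedge|x|)/2$. ∎

### A.2 Overlap of the noising and denoising moves

Let $\mathcal I_\lambda=\mathbb E|S_\lambda|^2$. Differentiating a Gaussian convolution gives the standard identities, for $a<b$,
$$S_a=-\frac{\mathbb E[W_{v_a}\mid Y_a]}{v_a}=\frac{\mathbb E[Y_b-Y_a\mid Y_a]}{\delta}=\mathbb E[S_b\mid Y_a].\tag{5}$$
Hence $v_a\mathcal I_a\le D$ and $\mathbb E|S_b-S_a|^2=\mathcal I_b-\mathcal I_a\ge0$. We also use de Bruijn's identity [21]: if $\mathbb E|X|^2<\infty$, the derivative in $v>0$ of the entropy of $X+W_v$ is half its Fisher information.

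For an interval of length $h=2^{-j}$ we have $hv_a/2\le\delta\le hv_a$ and $\delta\le2hv_b$. Moreover
$$v_b(\mathcal I_b-\mathcal I_a)=v_b\mathcal I_b-v_a\mathcal I_a+(1-e^{-h})v_a\mathcal I_a .$$
Summing over the $\Lambda/h$ intervals of $\mathcal D_j$ gives
$$\sum_{[a,b]\in\mathcal D_j}\delta\,(\mathcal I_b-\mathcal I_a)\le2h(D+\Lambda D)\le4h\Lambda D.\tag{6}$$

**Lemma 5 (Bad edges are rare).** *Let $s$ be admissible and let $h=2^{-j}$.*

*(i) The anchor is always good.*

*(ii) For $I\in\mathcal D_j$, $\mathbb P(I\text{ bad})\le C(hD)^3$. If $j\ge J$, then $\mathbb P(I\text{ bad})\le Ch^3$.*

*(iii) If $j\le J$, then $\sum_{I\in\mathcal D_j}\mathbb P(I\text{ bad})\le h\Lambda\big(8D+2^J\epsilon(s)^2\big)$.*

*Proof.* (i) We have $|y|^2/(1+1/D)\le|y-X|^2+D|X|^2$. So
$$\log\frac{\mathcal N(y;X,v_{\max}\mathrm{Id})}{q_\star(y)}\le\frac D2\log\Big(1+\frac1D\Big)+\frac{DR^2}{2v_{\max}}\le1 .$$
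Averaging over $X$ gives $p_0\le e\,q_\star$.

For the other parts, write the denoising drift in (1) as $\delta\tilde s$, where
$$\tilde s=(1+\varrho)\,s_a(Y_a),\qquad\varrho=\frac{\sigma_a-\sigma_b}{\sigma_a+\sigma_b}\in(0,1].$$
Then $\delta|\tilde s|^2\le4hD$, and $F_I=T_1+T_2+T_3$ with
$$T_1=\log\frac{p_b(Y_b)}{p_a(Y_a)},\qquad T_2=-\tilde s\cdot(Y_b-Y_a),\qquad T_3=\frac\delta2|\tilde s|^2 .$$

(ii) We may assume $hD\le1/4$, so that $T_3\le1/2$. Let $M^0$ be the denoising law with zero score. Then $T_1=\log(dP_I/dM^0)$.

Both $P_I$ and $M^0$ are linear in the law of $X$, and $(p,q)\mapsto p^{1+\kappa}q^{-\kappa}$ is jointly convex for $\kappa>0$. So $\mathbb Ee^{\kappa T_1}$ is at most its value for deterministic $X$. In that case $T_1=\frac12(hD+|Z_a|^2-|Z_b|^2)$, where $Z_a,Z_b$ are standard Gaussians with coordinatewise correlation $e^{-h/2}$. Factoring the difference of squares gives
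$$T_1=\frac{hD}2+\sqrt{1-e^{-h}}\;\xi\cdot\xi'$$
with $\xi,\xi'$ independent standard Gaussians. For any law of $X$ and $\kappa^2h\le1/2$, we conclude that
$$\mathbb Ee^{\kappa T_1}\le e^{\kappa hD/2}(1-\kappa^2h)^{-D/2}\le e^{\kappa hD/2+\kappa^2hD}.$$
Taking $\kappa=\min\{1/(4hD),(2h)^{-1/2}\}$ yields $\mathbb P(T_1>1)\le e^{-\kappa/2}$.

Under $M^0$ and given the first point, $T_2$ is a centered Gaussian of variance at most $4hD$. Therefore
$$\mathbb P(T_1\le1,\ T_2>\tfrac12)\le e\,M^0(T_2>\tfrac12)\le e^{1-1/(32hD)}.$$
Together these give
$$\mathbb P(I\text{ bad})\le4e^{-1/(32hD)}+e^{-1/\sqrt{8h}}.$$
The second term is at most $Ch^3$. The first is at most $C(hD)^3e^{-1/(64hD)}$, and $e^{-1/(64hD)}\le D^{-4}$ when $j\ge J$.

(iii) Since $\mathbb Ee^{-F_I}=1$, we have $\mathbb EF_I=\mathbb E[F_I+e^{-F_I}-1]\ge\mathbb P(F_I>2)$. De Bruijn's identity and the monotonicity of $\mathcal I$ give $\mathbb ET_1\le\delta\mathcal I_b/2$. By (5), $\mathbb ET_2=-\delta\,\mathbb E[\tilde s\cdot S_a]$. Completing the square,
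$$\mathbb P(I\text{ bad})\le\frac\delta2(\mathcal I_b-\mathcal I_a)+\frac\delta2\mathbb E|\tilde s-S_a|^2\le\frac\delta2(\mathcal I_b-\mathcal I_a)+h\epsilon_a^2+hD\varrho^2 .$$
We sum the three terms over $\mathcal D_j$. The first contributes at most $2h\Lambda D$ by (6). The second contributes at most $h\Lambda2^J\epsilon(s)^2$, because left endpoints in $\mathcal D_j$ are left endpoints in $\mathcal D_J$.

For the third, write $a=\Lambda-nh$ with $n\ge1$. Then $\sigma_a^2\ge v_a-v_{\min}=v_a(1-e^{-nh})$, so
$$\varrho\le\frac{\delta}{\sigma_a^2}\le\frac h{1-e^{-nh}}\le h+\frac1n .$$
Thus $\sum\varrho^2\le2\Lambda h+\pi^2/3\le6\Lambda$, and the third term contributes at most $6h\Lambda D$. ∎

### A.3 Consistency, uniformly over scores (Theorem 1)

We prove that
$$\operatorname{err}(f)^2\le C\Lambda^2\min\big\{D^2,\ J^22^J(1+\epsilon(s)^2)\big\}\,\mathcal E_s(f).\tag{7}$$
Theorem 1 then follows from Lemma 4, since $J^22^J\le CD\log^3(eD)$.

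**Choosing the path.** Fix $\lambda\in2^{-J}\mathbb Z\cap[0,\Lambda]$. Using the binary expansion of $\lambda$, partition $[0,\lambda]$ into at most $\Lambda$ intervals from $\mathcal D_0$ and at most one from each of $\mathcal D_1,\dots,\mathcal D_J$. Then repeatedly replace each bad interval by its two halves.

Let $n_j$ be the expected number of bad intervals in $\mathcal D_j$. Lemma 5(ii) gives $n_j\le C\Lambda4^{-j}$ for $j\ge J$, so the procedure stops almost surely. Let $\Pi$ consist of the final intervals and the anchor. All edges of $\Pi$ are good, and
$$u_\lambda(Y_\lambda)=\sum_{I\in\Pi}\Delta_I .$$
By subadditivity of $1\wedge|\cdot|$ and the Cauchy–Schwarz inequality, applied jointly to the sum and the expectation,
$$\big(\mathbb E[1\wedge|u_\lambda(Y_\lambda)|]\big)^2\le\mathbb E\Big[\sum_{I\in\Pi}\frac1{w_I}\Big]\,\mathcal E_s(f).$$

**Bounding the cost of the path.** Put $x_j=2^j/D$. The normalizing sum of $\pi$ is at most $9$. Hence $1/\pi_j\le9\max(x_j,1/x_j)^{1/2}$ for all $j$, and $1/\pi_j\le9J$ for $j\le J$. Each interval of $\Pi$ is either an initial interval or a half of a bad one, so
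$$\mathbb E\sum_{I\in\Pi}\frac1{w_I}\le C\Lambda^2J2^J+8\Lambda\sum_{j\ge0}\frac{2^jn_j}{\pi_{j+1}} .$$
Since $J2^J\le CD\log^2(eD)\le CD^2$, the first term fits both bounds in (7). We bound the second term in two ways.

By Lemma 5(ii), $n_j\le C\Lambda2^j\min(1,x_j^{-3})$. So the second term is at most
$$C\Lambda^2D^2\Big(\sum_{x_j\le1}x_j^{3/2}+\sum_{x_j>1}x_j^{-1/2}\Big)\le C\Lambda^2D^2 .$$
Alternatively, use Lemma 5(iii) for $j<J$ and $n_j\le C\Lambda4^{-j}$ for $j\ge J$. The second term is then at most
$$C\Lambda^2J^2\big(D+2^J\epsilon(s)^2\big)+C\Lambda^2\sum_{j\ge J}2^{-j/2}.$$
This proves (7). ∎

### A.4 Sample efficiency of stNCE-s (Theorem 2)

In this section $h=2^{-J}$, and averages are over $\mathcal D_J$. The function $\sqrt{\mathcal R}$ satisfies the triangle inequality. Since $S_b$ is a function of $Y_b$,
$$\mathbb E\big|S_a-\mathbb E[S_a\mid Y_b]\big|^2\le\mathbb E|S_a-S_b|^2=\mathcal I_b-\mathcal I_a .$$
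So (6) gives $\mathcal R(f^*)\le4D$.

We use the Gaussian Poincaré inequality [22]: $\operatorname{Var}\phi(Z)\le\mathbb E|\nabla\phi(Z)|^2$ for standard Gaussian $Z$ and locally Lipschitz $\phi$.

**Lemma 6 (Any admissible kernel trains the score).** *For every model $g$ and every admissible $s$,*
$$\epsilon(s[g])^2\le C\big(1+J2^J\mathcal E_s(g)+2^{-J}\mathcal R(g)\big).$$

*Proof.* We may assume $\mathcal R(g)<\infty$. Let $u=g-f^*$ and $I=[a,b]\in\mathcal D_J$. Write $Y_a=Y_b+\sqrt\delta Z$, with $Z$ standard Gaussian and independent of $Y_b$. Put
$$\beta=\mathbb E[\nabla u_a(Y_a)\mid Y_b],\qquad r_I=\delta\,\mathbb E|\nabla u_a(Y_a)-\beta|^2 .$$
Apply the Poincaré inequality, given $Y_b$, to $z\mapsto u_a(Y_b+\sqrt\delta z)-\sqrt\delta\beta\cdot z$. This gives
$$-\Delta_I=\phi(Y_b)+\sqrt\delta\,\beta\cdot Z+\mathrm{rem},\qquad\mathbb E\,\mathrm{rem}^2\le r_I,$$
for some function $\phi$.

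A real Gaussian $G$ with any mean and variance $\varsigma^2>0$ has $\mathbb P(|G|\le\varsigma/2)\le0.4$. Hence $\mathbb E[1\wedge G^2]\ge c(1\wedge\varsigma^2)$. We apply this given $Y_b$ to $G=\phi(Y_b)+\sqrt\delta\beta\cdot Z$, and use $1\wedge(x+x')^2\le2(1\wedge x^2)+2x'^2$ twice. The result is
$$\mathbb E\big[1\wedge\delta|\nabla u_a(Y_a)|^2\big]\le2\,\mathbb E\big[1\wedge\delta|\beta|^2\big]+2r_I\le C\big(\mathbb E[1\wedge\Delta_I^2]+r_I\big).$$

Let $\bar S_a$ be the clipped true score. Projection onto a ball is a contraction, and $4\delta D/v_a\le1$. Therefore
$$\delta\,|s[g]_a(Y_a)-\bar S_a|^2\le1\wedge\delta|\nabla u_a(Y_a)|^2 .$$
By (5) and Jensen's inequality, clipping the true score costs
$$v_a\mathbb E|\bar S_a-S_a|^2\le\mathbb E\big(|Z|-\sqrt D\big)_+^2\le\frac{\mathbb E(|Z|^2-D)^2}D=2 .$$
Since $v_a\le2\delta/h$, the score $s[g]$ has
$$\epsilon_a^2\le4+\frac Ch\big(\mathbb E[1\wedge\Delta_I^2]+r_I\big).$$

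We now average over $I$. By Lemma 5(ii), $\operatorname{avg}\mathbb E[1\wedge\Delta_I^2]\le18J\,\mathcal E_s(g)+Ch^3$. Also $\operatorname{avg}r_I\le2h^2(\mathcal R(g)+4D)$. The lemma follows because $hD\le1$. ∎

**Combining the bounds.** Apply Lemma 4 with a union bound over all $f\in\mathcal F$ and all $s\in\{0\}\cup\{s[g]:g\in\mathcal F\}$. On one event of probability at least $1-\alpha$, every run satisfies
$$\mathcal E_{s^{r-1}}(f^r)\le C\zeta\qquad\text{for all } r\ge1 .$$
The first bound in (7) gives (2).

For $r\ge2$, apply Lemma 6 with $g=f^{r-1}$ and $s=s^{r-2}$. The second bound in (7) then gives
$$\operatorname{err}(f^r)^2\le C\Lambda^2J^2\big(2^J+\mathcal R(f^{r-1})\big)\zeta+C\Lambda^2J^34^J\zeta^2 .$$
Let $x=\Lambda^2J^22^J\zeta$. The last term is at most $Cx^2$, so it is absorbed by the first when $x\le1$. When $x>1$, we have $\operatorname{err}(f^r)^2\le1<x$. In both cases (3) follows. ∎

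### A.5 Lower bounds and separation (Theorem 3)

**The distributions.** Let $K=e^{\Lambda/12}$, so that $K\ge m^4$ and $m/K\le(D\Lambda)^{-2}$. Take $\tau=K$ and a prime $q\in[K^5,2K^5]$. For $\omega=(\omega_0,\omega_1)\in\mathbb Z_q^D\times\mathbb Z_q^D$, define
$$\mu_i=\big((\omega_0+i\omega_1)\bmod q\big)+iK^6\mathbf e_1,\qquad i=1,\dots,m,$$
where $\mathbf e_1$ is the first basis vector. The family $\mathcal P$ consists of the mixtures $\frac1m\sum_i\mathcal N(\mu_i,\tau^2\mathrm{Id})$.

Distinct $\omega$ give distinct mixtures. For uniform $\omega$, the means are pairwise independent, and each is uniform on a grid of $q^D$ points. We may take $R=2mK^6$, and then $DR^2\le K^{14}=e^\Lambda\tau^2$, as required.

**The models.** Set $\psi_i=0$ at $t=0$. For $t>0$, set
$$\psi_i(z)=1\wedge\Big(3-\frac{\log|y-\mu_i|}{\log K}\Big)_+ .$$
This function equals $1$ within distance $K^2$ of $\mu_i$ and vanishes beyond distance $K^3$. It is $(12/\Lambda)$-Lipschitz in $\log|y-\mu_i|$ and $K^{-2}$-Lipschitz in $y-\mu_i$. Its support lies in the slab $V_i=\{y:|y_1-iK^6|<K^6/2\}$, and these slabs are disjoint.

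For a number $\rho$ chosen below, depending on $k$ but not on $N$, let
$$\mathcal F_N^k=\Big\{f^*_\omega+\frac\rho{\sqrt N}\sum_i\theta_i\psi_{i}^{\omega}\ :\ \omega\in\mathbb Z_q^D\times\mathbb Z_q^D,\ \theta\in\{-1,0,1\}^m\Big\}.$$
Then $\log|\mathcal F_N^k|\le2D\log q+m\log3\le2m$.

**The information matrix.** Fix the true $\omega$ and a kernel. Let $\Psi_i=\psi_i(z)-\psi_i(z')$. At most two coordinates of $\Psi$ are nonzero, and $|\Psi|^2\le2$.

The measure $\nu=\mathrm{sig}(F^*)\,\mathrm{sig}(-F^*)\,(A+B)$ is invariant under swapping $z$ and $z'$, and satisfies $\nu\le\min(A,B)$. The swap changes the signs of $\Psi$ and $F^*$. It follows that $\mathbb E_A[\mathrm{sig}(-F^*)\Psi]=0$ and
$$\Gamma:=\frac12\int\Psi\Psi^\top d\nu=\mathbb E_A\big[\mathrm{sig}(-F^*)^2\Psi\Psi^\top\big]=\mathbb E_A\big[\mathrm{sig}(F^*)\,\mathrm{sig}(-F^*)\Psi\Psi^\top\big].\tag{8}$$
We will show that
$$\operatorname{tr}\Gamma\le T:=\frac{C_0}{D^k\Lambda^2}\tag{9}$$
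for a universal $C_0$. This holds for some $\omega$ in case (a), and for every $\omega$ in case (b).

**Case of a fixed kernel.** By the symmetry of $\nu$ and the bound $\nu\le A$,
$$\operatorname{tr}\Gamma\le\sum_i\mathbb E_A\big(\psi_i(z')-\psi_i(z)\big)_+^2 .$$
We average this over uniform $\omega$. Condition on $t$, on the mixture component $l$ that generates $z$, and on the independent random seed of the kernel. Then $z'$ is a function of $z$. Moves to time $0$ contribute nothing, so for them we may define $y'$ arbitrarily. There are three types of terms.

*Type 1: $i\ne l$ or $t=0$.* Here $\mu_i$ is independent of $y'$. The event $\psi_i(z')>0$ requires $|y'_1-\mu_{i,1}|\le K^3$, which has probability at most $3K^3/q\le3/K^2$.

*Type 2: $i=l$ and $\sqrt v>K^4$.* Condition also on $y_2,\dots,y_D$, which are independent of $(y_1,\mu_{l,1})$. For each $y_1$, at most $3K^3$ of the $q$ possible values of $\mu_{l,1}$ lie within $K^3$ of $y'_1$. Taking the maximum below over these $q$ values, the term is at most
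$$\frac{3K^3}q\int\max_{\mu}\mathcal N(y_1;\mu,v)\,dy_1\le\frac{3K^3}q\Big(1+\frac q{\sqrt v}\Big)\le\frac6K .$$

*Type 3: $i=l$ and $K\le\sqrt v\le K^4$.* This is the only remaining case, because $v\ge\tau^2=K^2$. Let $\tilde\mu=\mu_l+U$ with $U$ independent and uniform on $[0,1)^D$. Then $\tilde\mu$ is uniform on a cube of side $q$. Put $\tilde Z=(y-\tilde\mu)/\sqrt v$. Replacing $\mu_l$ by $\tilde\mu$ in $\psi_l$ changes the term by at most $4\sqrt D/K^2$. After this replacement, the integrand is a $[0,1]$-valued function of $(y,\tilde Z)$.

Given $\tilde\mu$, the law of $\tilde Z$ is within $\sqrt D/K$ of the standard Gaussian in total variation. Translating the uniform law on the cube by $\sqrt v\,w$ changes it by at most $\sqrt v\|w\|_1/q\le\|w\|_1/K$. So, at a cost of at most $2D/K$, we may assume that $\tilde Z$ is standard Gaussian and independent of $y$.

Let $n$ be a unit vector along $y'-y$, chosen as a function of $y$. The point $y'$ lies on the line through $y$ with direction $n$. Hence $|y'-\tilde\mu|^2\ge v(|\tilde Z|^2-(n\cdot\tilde Z)^2)$, and
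$$\log\frac{|y-\tilde\mu|}{|y'-\tilde\mu|}\le\frac12\cdot\frac{(n\cdot\tilde Z)^2}{|\tilde Z|^2-(n\cdot\tilde Z)^2}.$$
The last fraction is a ratio of independent $\chi^2_1$ and $\chi^2_{D-1}$ variables. Its second moment is $3/((D-3)(D-5))$. Since $\psi_l$ is nonincreasing in the distance, the term is at most $C/(D\Lambda)^2+CD/K$.

Adding the three types, the average of $\operatorname{tr}\Gamma$ over $\omega$ is at most $C/(D\Lambda)^2+Cm/K\le C_0/(D\Lambda)^2$. So some $\omega$ satisfies (9) with $k=2$.

**Case of the forward-reverse kernel.** Since $\nu\le\min(A,B)$, for any distribution of time pairs we have
$$\operatorname{tr}\Gamma\le\sup_I\int|\Psi|^2\min(P_I,M_I).$$
The supremum is over the anchor and all $I=[a,b]\subseteq[0,\Lambda]$. Let $h=b-a$, and decompose $P_I=\frac1m\sum_lP^l$ by mixture component.

Given $y_a$, the point $y_b$ is Gaussian with covariance $e^{-h}\delta\,\mathrm{Id}$ under $P^l$, and with covariance $\delta\,\mathrm{Id}$ under $M_I$. Whatever their means, the integral of the square root of the product of these two Gaussian densities is at most $\chi=\cosh(h/2)^{-D/2}$. The first marginal of $P^l/m$ is at most $p_a$. Therefore
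$$\int\min(P^l/m,M_I)\,dy_b\le\chi\,p_a(y_a),\qquad\min(P_I,M_I)\le\sum_l\min(P^l/m,M_I).\tag{10}$$
We distinguish three ranges.

*Range 1: $I$ is the anchor, or $\sqrt{v_b}\ge K^4$.* Under $P_I$, each endpoint lies in the support of some $\psi_i$ with probability at most $m/K$, by the bound on the density of its first coordinate. The integral is at most $4m/K$.

*Range 2: $\sqrt{v_b}<K^4$ and $\sqrt{v_a}\ge K^5$.* Here $e^{h/2}\ge K$, so $\chi\le2/K$. By (10), the integral is again at most $4m/K$.

*Range 3: $\sqrt{v_a}<K^5$.* Under $P^l$, both endpoints lie in $V_l$ except with probability $C/K^2$, by Chebyshev's inequality. When they do,
$$|\Psi|\le\frac6\Lambda\Big(h+\Big|\log\frac{|Z_a|^2}D\Big|+\Big|\log\frac{|Z_b|^2}D\Big|\Big),$$
where $Z_\lambda=(y_\lambda-\mu_l)/\sqrt{v_\lambda}$ is standard Gaussian. From $\log^2x\le x+1/x-2$ we get $\mathbb E\log^2(|Z|^2/D)\le2/(D-2)$. We integrate the logarithmic terms against $P^l/m$ and use (10) for the term in $h$. The integral is at most
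$$\frac C{K^2}+\frac C{\Lambda^2}\Big(\frac1D+h^2\chi\sum_l\mathbb P(Y_a\in V_l)\Big)\le\frac{C}{D\Lambda^2},$$
because the slabs are disjoint and $1/\chi\ge1+Dh^2/16$.

This proves (9) with $k=1$.

**From information to estimation error.** Let $\gamma\le1/8$ be a small universal constant, and set $\rho=\gamma\sqrt{m/(2T)}$. Call a model *close* if it has the true $\omega$ and its $\theta$ has at most $\gamma m$ nonzero coordinates.

For large $N$, a model that is not close has error at least $\gamma\rho/(2\sqrt N)$ at $\lambda=\Lambda$. If it has the true $\omega$, this is because $\psi_i=1$ on at least half of the mass of component $i$. If it has a wrong $\omega$, its error is bounded away from zero as $N\to\infty$. The square of this lower bound is $cD^k\Lambda^2m/N$. To prove (4), it therefore suffices to bound the probability that all minimizers are close.

Consider the models $f_\theta$ with the true $\omega$. The third derivative of $\log\mathrm{sig}$ is bounded. So Taylor expansion, (8), the central limit theorem and the law of large numbers give, jointly in $\theta$,
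$$N\big(\hat{\mathcal L}(f_\theta)-\hat{\mathcal L}(f^*)\big)\ \Rightarrow\ Q(\theta)=-\rho\,\theta^\top G+\frac{\rho^2}2\theta^\top\Gamma\theta,\qquad G\sim\mathcal N(0,\Gamma).$$

By (9), at least $m/2$ indices satisfy $\rho\sqrt{\Gamma_{ii}}\le\gamma$. If $\Gamma_{ii}=0$, the empirical loss almost surely does not depend on $\theta_i$. So if at least $m/4$ indices have $\Gamma_{ii}=0$, then almost surely some minimizer is not close. Otherwise there is a set $\mathcal H$ of at least $m/4$ indices with $0<\rho\sqrt{\Gamma_{ii}}\le\gamma$.

Fix a close $\theta$. There are $n\ge m/8$ indices $i\in\mathcal H$ with $\theta_i=0$. If $\theta$ minimizes $Q$, then comparing it with $\theta_i=\pm1$ shows that, for each such $i$,
$$\tilde G_i:=\frac{G_i-\rho(\Gamma\theta)_i}{\sqrt{\Gamma_{ii}}}\quad\text{satisfies}\quad|\tilde G_i|\le\frac\gamma2 .$$
The covariance $\Sigma$ of $\tilde G\in\mathbb R^n$ has unit diagonal. It also satisfies $\Sigma\preceq2\,\mathrm{Id}$, because $\Psi$ has at most two nonzero coordinates. Since $\log(1+x)\ge\frac x2\log3$ on $[0,2]$, the probability of this event is at most
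$$e^{n\gamma^2/8}\,\mathbb Ee^{-|\tilde G|^2/2}\le e^{n\gamma^2/8}\det(\mathrm{Id}+\Sigma)^{-1/2}\le e^{n\gamma^2/8}\,3^{-n/4}\le e^{-m/32}.$$
There are at most $(2e/\gamma)^{\gamma m}\le e^{m/64}$ close models when $\gamma$ is small enough. Being a minimizer is a closed condition on the vector of losses. By the portmanteau theorem and a union bound, the limit superior of the probability that a close model is a minimizer is at most $e^{-m/64}$. This proves (a) and (b).

**Self scores on the same class.** Apply Theorem 2 with $\alpha=e^{-m}$, so that $\zeta\le4m/N$. For large $N$, (2) forces every $f^r$ with $r\ge1$ to have the true $\omega$. The gradient of $f^r-f^*$ is then uniformly $O(N^{-1/2})$. Hence $\mathcal R(f^r)\le5D$ for large $N$, and (3) gives (c). ∎

### A.6 Extensions

**Unbounded data.** Suppose only that $\mathbb E|X|^2<\infty$. In the upper bounds, boundedness was used only in Lemma 5(i). Let $p^{\mathrm{out}}$ be the part of $p_0$ that comes from $|X|>R$. Then $p_0\le e\,q_\star+p^{\mathrm{out}}$, so $p_0\le2p^{\mathrm{out}}$ wherever the anchor is bad. The anchor is thus bad with probability at most $2\,\mathbb P(|X|>R)$. Running the argument of Appendix A.3 on the complement, Theorems 1 and 2 hold with $\operatorname{err}(f)$ replaced by $(\operatorname{err}(f)-2\,\mathbb P(|X|>R))_+$.

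**Infinite classes.** Suppose a run has $r_0$ rounds, each using a fresh sample of size $N$. Given the past, the score in each round is fixed. Both $\hat{\mathcal L}_s$ and $\sqrt{\mathcal E_s}$ are $2$-Lipschitz in $f$ for the supremum norm. We may therefore apply Lemma 4 on a $(1/N)$-net of $\mathcal F$. Theorem 2 then holds for this run, with $|\mathcal F|$ replaced by $r_0$ times the size of the net.
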